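# ASYMPTOTIC NORMALITY OF NEAREST NEIGHBOR REGRESSION ESTIMATES AT MOST SCALES, WITHOUT MIXING OR STATIONARITY, UNDER BOUNDS ON THE PREDICTIVE DENSITIES

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

We study nearest neighbor regression for observations that need not be stationary, mixing or Markov. Given the past, the covariate is assumed to have a density bounded above and, on average over time, below. The response has nondegenerate variance and bounded conditional moments of some order above two. No smoothness is assumed.

We prove that the studentized estimate, centered at a local average of the conditional means, is close to normal outside a family of locations and scales that satisfies Carleson's packing condition, uniformly in the sample size. For tapered kernels, every such family can be exceptional, apart from boundary and small-sample effects.

Suppose that the number of neighbors tends to infinity, is $o(n)$, and has its logarithm drawn uniformly from an interval of nondecreasing length $\ell_n$. The central limit theorem then holds at almost every point, for all these processes, if $\ell_n/\log\log n\to\infty$. For tapered kernels this condition is also necessary.

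*Key Words and Phrases:* nearest neighbor estimates; nonstationary observations; adaptive sampling; central limit theorem; Carleson condition; random bandwidth.

## 1. INTRODUCTION

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be random vectors in $\mathbb R^d\times\mathbb R$. Let $\{\mathcal F_i\}$ be a filtration for which $X_i$ is $\mathcal F_i$-measurable and $Y_i$ is $\mathcal F_{i+1}$-measurable. The lag allows the autoregressive case $Y_i=X_{i+1}$.

For a point $x$ and a real number $k\ge1$, consider the nearest neighbor weights of Stone (1977),
$$w(z)=K\big(k^{-1}\#\{i\le n:|X_i-x|\le|z-x|\}\big),\tag{1}$$
or, when $d=1$, those of Yang (1981) and Stute (1984),
$$w(z)=K\big(n(F_n(x)-F_n(z))/k\big).\tag{2}$$
Here $F_n$ is the empirical distribution function of the covariates. The kernel $K$ is a probability density of bounded variation, carried by $[0,1]$ in (1) and by $[-1,1]$ in (2). We call $K$ *tapered* if, on that interval, it is continuous and strictly decreases away from $0$. All results apply to both kinds of weights. With $w_i=w(X_i)$ and sums over $i\le n$, put
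$$\hat m=\frac{\sum w_iY_i}{\sum w_i},\qquad \hat\sigma^2=\frac{\sum w_i(Y_i-\hat m)^2}{\sum w_i}.\tag{3}$$

For the weights (2), asymptotic normality at almost every point was obtained by Stute (1984) under independence and by Yoshihara (1988) under $\phi$-mixing. Harel and Puri (1995) treated geometrically absolutely regular sequences that approach stationarity at a geometric rate. All three found the same limit. This raises the question of how much of the theorem is due to the assumptions on dependence at all.

Later limit theorems for local estimates cover null recurrent chains (Karlsen and Tjøstheim, 2001) and nearly integrated regressors (Duffy, 2015). They use the model to identify the behavior of the local sample size. For general adapted designs there are error bounds (Delattre and Gaïffas, 2011) and consistency theorems (Bhattacharjee, So and Dasgupta, 2025), but not limit laws.

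There is a real obstruction: an average need not be asymptotically normal if its sample size reacts to earlier errors (Zhang, Janson and Murphy, 2020). The usual responses are to assume a stability condition (Lai and Wei, 1982; Shen et al., 2026) or to change the estimate (Hadad et al., 2021). We keep the estimate (3), assume no stability, and determine on which sets of locations and scales the obstruction can occur.

Let $I=[0,1)^d$, and let $P_i$ be the conditional law of $Z_i$ given $\mathcal F_{i-1}$. Our standing assumption is that, on $I\times\mathbb R$,
$$P_i(dz,dy)=p_i(z)\,dz\,\pi_i(z,dy),\qquad p_i(z)\le C_0,\qquad \int|y|^q\pi_i(z,dy)\le C_0,\tag{4}$$
for constants $C_0\ge1$ and $2<q\le3$. The predictive density $p_i$ and the probability kernel $\pi_i$ are arbitrary jointly measurable functions of $z$ and the past. Define
$$\Lambda_n(z)=(\Lambda_n^{(0)},\Lambda_n^{(1)},\Lambda_n^{(2)})(z)=\sum_{i\le n}p_i(z)\int(1,y,y^2)\,\pi_i(z,dy)\tag{5}$$
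on $I$, and $\Lambda_n=0$ elsewhere. Put $m_n=\Lambda_n^{(1)}/\Lambda_n^{(0)}$ and $\sigma_n^2=\Lambda_n^{(2)}/\Lambda_n^{(0)}-m_n^2$. For $\nu>0$, nondegeneracy is expressed by the event
$$G(n,\nu)=\{\nu/C_0\le\Lambda_n^{(0)}\le C_0\nu\ \text{ and }\ \sigma_n^2\ge1/C_0\ \text{ a.e. on } I\}.\tag{6}$$
Thus $\nu$ is the order of the number of visits to $I$. It is usually $n$, but may be much smaller.

The statistic to be studied is
$$T_n(x,k)=\frac{\sum w_i}{(\sum w_i^2)^{1/2}}\cdot\frac{\hat m-\bar m}{\hat\sigma},\qquad \bar m=\frac{\int w\,m_n\,\Lambda_n^{(0)}}{\int w\,\Lambda_n^{(0)}},\tag{7}$$
with $T_n=0$ when this is undefined. Write $\Delta_n(x,k)=\sup_t|P(T_n(x,k)\le t)-\Phi(t)|$. If every $\pi_i(z,\cdot)$ has mean $m(z)$, then $\bar m$ is a local average of $m$. Corollary 16 replaces it by $m(x)$ for Hölder $m$ and undersmoothed $k$.

Section 2 describes the set where $\Delta_n$ is not small, and Section 3 gives the resulting central limit theorem. These results do not contain the theorem of Harel and Puri, who do not assume (4) and who use a nonrandom $k$. Theorem 15(c) shows that, without restrictions on dependence, a nonrandom $k$ can fail at every interior point.

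The proof rests on the near independence of estimates at one point and widely separated scales. A single random value of the local design density can bias only a few of them. Many nonnormal scales therefore force the local averages of the bounded function $\Lambda_n/\nu$ to oscillate many times, which is possible only on a small set.

Several ingredients are borrowed. Centering by predictive laws follows Wu and Mielniczuk (2002). Near independence across scales underlies the almost sure central limit theorem (Brosamler, 1988). That one random choice cannot bias many nearly independent quantities is an idea found in Rényi (1958) and Russo and Zou (2016). Lemma 38 combines a martingale jump count (Lépingle, 1976) with a packing estimate of the kind used by David and Semmes (1993).

## 2. THE SET WHERE NORMALITY FAILS

In this section cubes are half-open dyadic subcubes of $I$, and $|Q|$ is the volume of $Q$. A pair $(x,k)$ with $k\ge1$ is *attached* to $Q$ if
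$$x\in Q,\qquad k_Q\le k\le2^dk_Q,\qquad\text{where } k_Q=\nu\,(2\operatorname{diam}Q)^d.\tag{8}$$
Every pair in $I\times[1,\nu]$ is attached to some cube. A family $\mathcal B$ of cubes is *$L$-Carleson* if
$$\sum_{Q\in\mathcal B,\ Q\subset R}|Q|\le L|R|\qquad\text{for every cube }R.\tag{9}$$

**THEOREM 10.** *For every $\delta>0$ there is an integer $L=L(\delta,d,q,C_0,K)$ with the following property. Take any process satisfying (4), any integer $N\ge1$ and any $\nu>0$. Call $Q$ bad if*
$$\Delta_n(x,k)>\delta+P(G(N,\nu)^c)\tag{11}$$
*for some $(x,k)$ attached to $Q$ and some $n\in[N,N+\nu]$. Then the bad cubes form an $L$-Carleson family. Moreover, the number $b(x)$ of bad cubes containing $x$ satisfies*
$$\int_Ib(x)\,dx\le L,\qquad |\{x:b(x)>2Lr\}|\le2^{-r}\quad(r=1,2,\dots).\tag{12}$$

There are about $d^{-1}\log_2\nu$ generations of cubes. In all but $L/\delta$ of them, the bad cubes cover at most a fraction $\delta$ of $I$. This number of exceptions does not grow with the sample size.

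The next theorem shows that (9) is the exact description of the exceptional families.

**THEOREM 13.** *Let $K$ be tapered and $L\ge1$. There are $\delta>0$ and $k_0$, depending only on $L,d,K$, with the following property. Given finite $L$-Carleson families $\mathcal B_j$, $j\ge2$, there is a process with*
$$1/4\le p_i\le3/4,\qquad \pi_i(z,\cdot)=\mathcal N(0,1),$$
*such that, for $n=\nu=2^j$, we have $\Delta_n(x,k)>\delta$ whenever $(x,k)$ is attached to a cube of $\mathcal B_j$, $k\ge k_0$, and the ball with center $x$ and volume $16k/n$ lies in $I$.*

For this process (4) holds with $C_0=4$, and $G(n,n)$ is the sure event.

## 3. WEAK CONVERGENCE WITH A RANDOM NUMBER OF NEIGHBORS

### 3.1 Main Theorem.

Let $\mathcal P$ be the class of processes that satisfy (4) and $P(G(n,n))\to1$ for some $C_0$ and $q$. Choose nonrandom $1\le\underline k_n\le\overline k_n$ and put
$$\ell_n=\log(\overline k_n/\underline k_n),\qquad\text{where } \underline k_n\to\infty,\quad \overline k_n/n\to0.\tag{14}$$
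Let $k_n$ be independent of the process, with $\log k_n$ uniform on $[\log\underline k_n,\log\overline k_n]$. The case $\ell_n=0$ is a nonrandom bandwidth. Let $\Delta_n^*(x)=\sup_t|P(T_n(x,k_n)\le t)-\Phi(t)|$, where the probability includes the draw of $k_n$.

**THEOREM 15.** *Assume (14).*

*(a) If $\ell_n\to\infty$, then $\int_I\Delta_n^*(x)\,dx\to0$ for every process in $\mathcal P$. Also $\Delta_n^*(x)\to0$ at every interior point at which the summands in (5) are continuous uniformly in $i$ and in the past.*

*(b) If $\ell_n/\log\log n\to\infty$, then for every process in $\mathcal P$ and almost every $x\in I$, $T_n(x,k_n)$ converges in law to $\mathcal N(0,1)$.*

*(c) Let $K$ be tapered. If $\ell_n$ is bounded, there is a process in $\mathcal P$ for which this convergence fails at every interior point. If $\ell_n$ is nondecreasing and $\ell_n/\log\log n\not\to\infty$, there is one for which it fails at almost every point.*

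### 3.2 Applications.

**COROLLARY 16.** *Consider a process in $\mathcal P$ for which every $\pi_i(z,\cdot)$ has mean $m(z)$, where $m$ is nonrandom and Hölder of order $\alpha\in(0,1]$. Assume (14) and $\overline k_n=o(n^{2\alpha/(2\alpha+d)})$. Then Theorem 15(a) and (b) hold with $m(x)$ in place of $\bar m$.*

*If also every $\pi_i(z,\cdot)$ has a nonrandom continuous variance $\sigma^2(z)$, and $\ell_n/\log\log n\to\infty$, then for almost every $x\in I$,*
$$k_n^{1/2}(\hat m-m(x))\longrightarrow\mathcal N\Big(0,\ \sigma^2(x)\int K^2\Big)\quad\text{in law}.$$

This is the limit found by Stute, by Yoshihara, and by Harel and Puri.

**Example 17.** In an adaptive experiment, let the covariates be independent, with a density bounded above and away from zero on $I$. Subject $i$ is treated with a probability that is at least $c>0$ and is otherwise any measurable function of the covariate and the history. Suppose that the responses to treatment, given the covariate and the history, have bounded $q$-th moments and variances bounded away from zero.

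Let $X_i$ be the covariate for a treated subject and a point far from $I$ otherwise. This process is in $\mathcal P$. The assignment rule need not be known, continuous or convergent.

**Example 18.** Let $d=1$ and $Y_i=X_{i+1}=\mu_i+e_{i+1}$, where the $\mu_i$ are uniformly bounded and $\mathcal F_i$-measurable. Let $e_{i+1}$ be independent of $\mathcal F_i$, with a finite $q$-th moment and a fixed bounded density that is locally bounded away from zero. This process is in $\mathcal P$. Example 59 of Harel and Puri has $\mu_i=f(X_i)$. Here $\mu_i$ may depend on time and on the whole past.

## 4. AUXILIARY RESULTS

Fix $N$ and $\nu$, and write $G=G(N,\nu)$. Put $\beta=1/2-1/q$ and $\|K\|^2=\int K^2$. The constants $C$, and those in $O(\cdot)$, depend only on $d,q,C_0,K$ and on the number $\tau$ introduced below.

A *site* is a quadruple $s=(Q,x,k,n)$ with $(x,k)$ attached to $Q$ and $N\le n\le N+\nu$. At a site, $k$ is comparable to $\nu|Q|$.

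For the weights (1), let $\xi(z)$ be the volume of a ball of radius $|z-x|$. For the weights (2), let $\xi(z)=x-z$. A *shell* is the inverse image under $\xi$ of an interval in its range. Its volume is the length of that interval. Put
$$W=\{z:|\xi(z)|\le2C_0k/\nu\}.\tag{19}$$
Let $Q^*$ be the concentric dilate of $Q$ by a fixed odd integer $\gamma=\gamma(d,C_0)$, so large that always $W\subset Q^*$. Call $Q$ and its sites *interior* if $Q^*\subset I$.

In both cases $w=K(\rho)$, where $\rho$ is a nondecreasing function of $\xi$, and $k|\rho(z)|$ counts the observations in a shell with ends $0$ and $\xi(z)$. Since $K$ and $K^2$ have bounded variation, each is an integral of indicators of intervals $J\subset[-1,1]$ against a finite signed measure. Hence $w$ and $w^2$ are such mixtures of indicators of the shells $\{\rho\in J\}$.

Call $W\subset I$ *full* if $W\cap\{\xi>0\}$, and in case (2) also $W\cap\{\xi<0\}$, contains more than $k+1$ observations. Then $w$ vanishes outside $W$. Ties among the $\xi(X_i)$ in $W$ have probability zero by (4). Comparing Riemann sums with integrals therefore gives, for full $W$,
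$$\sum w_i=k+O(1),\qquad\sum w_i^2=k\|K\|^2+O(1).\tag{20}$$

Let $\chi_i$ be the indicator that $\Lambda_i^{(0)}\le2C_0\nu$ a.e. It is $\mathcal F_{i-1}$-measurable, and $\sum_i\chi_ip_i\le2C_0\nu$ a.e. On $G$ we have $\chi_i=1$ for $i\le N+\nu$. Define the random signed measure
$$M_n=\sum_{i\le n}\chi_i(\delta_{Z_i}-P_i).\tag{21}$$
For $0<\varepsilon<1$ and an interior site $s$, let $\Omega_s$ be the event that, for all shells $B\subset W$,
$$\begin{aligned}
|M_n(1_By^r)|&\le\varepsilon^{\beta/2}k^{1/2}&&(r=0,1;\ \nu|B|\le\varepsilon k),\\
|M_n(1_By^r)|&\le\varepsilon^{-1/2}k^{1/2}&&(r=0,1),\\
|M_n(1_By^r)|&\le\varepsilon k&&(r=0,1,2).
\end{aligned}\tag{22}$$
Lemma 37 of the Appendix and Markov's inequality give
$$P(\Omega_s^c)\le C\varepsilon^{\beta/2}\qquad\text{for }k\ge k_1(\varepsilon).\tag{23}$$

On $G$, for $N\le n\le N+\nu$, the function $\Lambda_n/\nu$ takes its values a.e. on $I$ in the compact convex set
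$$\Theta=\{\theta:\ C_0^{-1}\le\theta_0\le2C_0,\ \ \theta_2\le C_0\theta_0,\ \ \theta_2-\theta_1^2/\theta_0\ge C_0^{-2}\}.\tag{24}$$
The last inequality holds because $\Lambda_n^{(0)}\sigma_n^2=\min_\mu\sum_{i\le n}p_i\int(y-\mu)^2\,d\pi_i$ is nondecreasing in $n$.

For nonrandom $\theta\in\Theta$, put $\mu=\theta_1/\theta_0$, $\sigma^2=\theta_2/\theta_0-\mu^2$, $h=k/(\nu\theta_0)$, and
$$f_{s,\theta}(z,y)=\frac{K(\xi(z)/h)\,(y-\mu)}{\sigma\|K\|\,k^{1/2}}.\tag{25}$$
Let $A_s(\theta)$ be the event that $G$ occurs and
$$\Big|\int_B\Lambda_n-\nu|B|\,\theta\Big|\le\varepsilon k\qquad\text{for all shells }B\subset W.\tag{26}$$

**LEMMA 27.** *Let $s$ be interior and let $\varepsilon$ be smaller than a suitable constant. On $A_s(\theta)\cap\Omega_s$,*
$$|T_n(x,k)-M_n(f_{s,\theta})|\le C\varepsilon^{\beta/2}.$$

PROOF. For a shell $B\subset W$ and $r=0,1,2$, both $\int_B\Lambda_n^{(r)}$ and $\sum Y_i^r1_B(X_i)$ equal $\nu|B|\theta_r+O(\varepsilon k)$. The case $r=0$ gives $\rho=\xi/h+O(\varepsilon)$ on $W$.

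Now $W\supset\{|\xi|\le2h\}$, and $\rho$ is monotone in $\xi$. So for each interval $J\subset[-1,1]$, the shells $\{\rho\in J\}$ and $\{\xi/h\in J\}$ lie in $W$. They differ by at most two shells of volume $O(\varepsilon k/\nu)$.

Integrating over $J$, we find that $\sum w_iY_i^r$ and $\int w\Lambda_n^{(r)}$ both equal $k\theta_r/\theta_0+O(\varepsilon k)$, and that $\sum w_i^2=k\|K\|^2+O(\varepsilon k)$. Thus $\bar m=\mu+O(\varepsilon)$ and $\hat\sigma=\sigma+O(\varepsilon)$. With $w^\circ=K(\xi/h)$, the same integration and (22) give, for $r=0,1$,
$$M_n(wy^r)=O(\varepsilon^{-1/2}k^{1/2}),\qquad M_n((w-w^\circ)y^r)=O(\varepsilon^{\beta/2}k^{1/2}).$$

By the definition of $\bar m$, the function $w(z)(y-\bar m)$ has integral zero against $\sum_{i\le n}P_i$, path by path. Therefore
$$T_n(x,k)=\frac{M_n(w\cdot(y-\bar m))}{\hat\sigma\,(\sum w_i^2)^{1/2}}.$$
Replacing $\bar m$ by $\mu$ and the denominator by $\sigma\|K\|k^{1/2}$ costs $O(\varepsilon^{1/2})$. Replacing $w$ by $w^\circ$ then costs $O(\varepsilon^{\beta/2})$. ∎

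Fix $\tau\ge1$, and give each site a number $t=t_s\in[-\tau,\tau]$. With $f=f_{s,\theta}$ and $\mathrm i=\sqrt{-1}$, put
$$\mathcal E_s(\theta)=\exp\sum_{i\le n}\chi_i\big\{\mathrm itf(Z_i)-P_i(e^{\mathrm itf}-1)\big\},\qquad \zeta_s(\theta)=e^{-t^2/2}(\mathcal E_s(\theta)-1).$$
Also put $\psi_s=e^{\mathrm itT_n(x,k)}-e^{-t^2/2}$.

**LEMMA 28.** *For interior sites, $|\zeta_s(\theta)|\le C$. If $\varepsilon$ is as in Lemma 27 and $k\ge k_2(\varepsilon)$, then*
$$|\psi_s-\zeta_s(\theta)|\le C\varepsilon^{\beta/2}\qquad\text{on }A_s(\theta)\cap\Omega_s.\tag{29}$$
*If $s,s'$ are interior sites with cubes $Q\supset Q'$, then*
$$\big|E\,\zeta_s(\theta)\overline{\zeta_{s'}(\theta)}\big|\le C\big(|Q|^{1/2}+(|Q'|/|Q|)^{1/2}\big).\tag{30}$$

PROOF. We have $|f|\le Ck^{-1/2}(1+|y|)1_{Q^*}(z)$. Consequently
$$P_if^2\le C/\nu,\qquad\sum\chi_iP_if^2\le C,\qquad\sum\chi_iP_i|f|^q\le Ck^{1-q/2}.$$
Hence $|\mathcal E_s|=\exp\sum\chi_iP_i(1-\cos tf)\le C$. On $A_s(\theta)$, (26) gives $\sum_{i\le n}P_if^2=1+O(\varepsilon)$. By Taylor's formula, the exponent of $\mathcal E_s$ is then
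$$\mathrm itM_n(f)+t^2/2+O(\varepsilon+k^{1-q/2}).$$
Together with Lemma 27, this proves (29).

For (30), put $\varphi_i=t\chi_i1_{\{i\le n\}}f$, and define $\varphi_i'$ in the same way for $s'$. Let $\phi$ be any of the sequences $\varphi$, $\varphi'$, $\varphi-\varphi'$. Put
$$v_i=e^{\mathrm i\phi_i(Z_i)}-1,\qquad\bar v_i=E(v_i\mid\mathcal F_{i-1}),\qquad\Pi_i=\prod_{l\le i}(1+v_l)e^{-\bar v_l}.$$
Denote the final value of this product by $\Pi(\phi)$, so that $\Pi(\varphi)=\mathcal E_s$. We claim that
$$|E\,\Pi(\phi)-1|\le C|Q|^{1/2}.\tag{31}$$

As above, $|\Pi_i|\le C$. Put $u_i=|v_i|+|\bar v_i|$ and $u_0=0$. Then
$$\Pi_i-\Pi_{i-1}=\Pi_{i-1}(v_i-\bar v_i)+O(|\bar v_i|u_i),\qquad|\Pi_i-\Pi_{i-1}|\le Cu_i.$$
Since $\Pi_{i-2}$ is $\mathcal F_{i-1}$-measurable, $E\,\Pi_{i-2}(v_i-\bar v_i)=0$; empty products equal $1$. It follows that
$$|E\,\Pi(\phi)-1|\le C\sum_iE(u_{i-1}u_i+|\bar v_i|u_i).$$

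Put $e_i=E(|v_i|^2\mid\mathcal F_i)^{1/2}$. We have $E(u_i^2\mid\mathcal F_{i-1})\le C/\nu$ and $E|\bar v_i|\le Ee_i$. By the Cauchy–Schwarz inequality given $\mathcal F_{i-1}$, the last sum is at most $C\nu^{-1/2}\sum Ee_i$. Moreover, $e_i=0$ unless $\chi_i=1$ and $X_i\in Q^*$. Thus
$$\sum Ee_i\le\Big(\sum E\chi_i1_{Q^*}(X_i)\Big)^{1/2}\Big(\sum E|v_i|^2\Big)^{1/2}\le C(\nu|Q|)^{1/2},$$
which proves (31).

Finally,
$$\Pi(\varphi)\overline{\Pi(\varphi')}=\Pi(\varphi-\varphi')\exp\sum_iP_i\big((e^{\mathrm i\varphi_i}-1)(e^{-\mathrm i\varphi_i'}-1)\big).$$
The sum in the exponent has modulus at most $C\nu|Q'|(kk')^{-1/2}\le C(|Q'|/|Q|)^{1/2}$. Applying (31) to the three choices of $\phi$ gives (30). ∎

## 5. PROOFS OF THE THEOREMS

### 5.1 Proof of Theorem 10.

Let $g:\mathbb R^d\to\mathbb R^3$ be bounded and measurable, let $g_Q$ be its average over $Q$, and let $\eta>0$. Call $Q$ *rough* if $|\int_B(g-g_Q)|>\eta|Q|$ for some ball $B\subset Q^*$.

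Given a cube $R$ and a point $u\in R$, go down the chain of cubes $Q\subset R$ that contain $u$. Declare $R$ an *anchor*. Declare a later cube an anchor if its average differs by more than $\eta$ from that of the most recent anchor. Let $\operatorname{osc}_\eta(g,R,u)$ be the number of cubes of the chain that are rough or are anchors.

Choose a set $\mathcal T_\eta$ of at most $1+1/\eta$ integers in $[N,N+\nu]$ such that every integer in this range is within $\eta\nu$ of one of them.

**LEMMA 32.** *There are $\eta>0$ and $L_0$, depending only on $\delta,d,q,C_0,K$, such that for every cube $R\subset I$ and every $u\in R$,*
$$\#\{Q\text{ bad and interior}:u\in Q\subset R\}\le L_0\Big(1+\sum_{n\in\mathcal T_\eta}E\big[1_G\operatorname{osc}_\eta(\Lambda_n/\nu,R,u)\big]\Big).\tag{33}$$

PROOF. For each bad cube fix a site at which (11) holds. Then $P(G)>\delta$, and the law of $T_n(x,k)$ given $G$ is at Kolmogorov distance more than $\delta$ from $\Phi$.

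By the theorems of Lévy and Pólya, there is $\tau=\tau(\delta)$ such that the characteristic function of any such law differs from $e^{-t^2/2}$ by more than $1/\tau$ at some $|t|\le\tau$. Put $\delta'=\delta/\tau$. We can therefore choose nonrandom $t_s$ and complex $c_s$ with $|c_s|=1$ such that
$$E(c_s\psi_s1_G)>\delta'.$$

We shall choose $\varepsilon$, then $\eta$, and then large integers $a$ and $\kappa$. Assign each bad cube to an element $n^*\in\mathcal T_\eta$ within $\eta\nu$ of the sample size of its site. It suffices to count the bad interior cubes of the chain assigned to one $n^*$. Put $g=\Lambda_{n^*}/\nu$.

Discard the cubes with $|Q|>1/\kappa$ or $k_Q<\kappa$. Their number is bounded in terms of $\kappa$, since a bad cube has $k_Q\ge2^{-d}$. Of the remaining ones, keep every $\lceil\log_2\kappa\rceil$-th. Split these into groups of $a$ consecutive cubes, discarding fewer than $a$. The groups are nonrandom, and it is enough to bound their number.

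Call a group $\Gamma$ *calm* if no cube of the chain between its largest and smallest members, inclusive, is rough or an anchor. At most $\operatorname{osc}_\eta(g,R,u)$ groups fail to be calm.

Let $\Theta_\eta$ be a finite $\eta$-net of $\Theta$. Suppose that $G$ occurs and $\Gamma$ is calm. The averages $g_Q$, $Q\in\Gamma$, are within $\eta$ of the average over a single anchor, and that average lies in $\Theta$. They are therefore within $2\eta$ of a single $\theta\in\Theta_\eta$.

Up to a null set, a shell in $W$ is a ball or a difference of two balls in $Q^*$. Also $|\Lambda_n-\Lambda_{n^*}|\le C\eta\nu$ at every site of the group. Since no cube of $\Gamma$ is rough, the left side of (26) is at most $C\eta k$. If $\eta$ is a small enough multiple of $\varepsilon$, then $A_s(\theta)$ occurs at all sites of $\Gamma$, with the same $\theta$.

By (29), on this event,
$$\Big|\sum_{s\in\Gamma}c_s\psi_s\Big|\le\max_{\theta\in\Theta_\eta}\Big|\sum_{s\in\Gamma}c_s\zeta_s(\theta)\Big|+Ca\varepsilon^{\beta/2}+C\sum_{s\in\Gamma}1_{\Omega_s^c}.$$
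By (30), each sum inside the maximum has second moment at most $C(a+a^2\kappa^{-1/2})$. Take expectations, divide by $a$, and use (23). For large $\kappa$ this yields
$$\delta'\le C\varepsilon^{\beta/2}+C\big\{\#\Theta_\eta\,(a^{-1}+\kappa^{-1/2})\big\}^{1/2}+2P(G,\ \Gamma\text{ not calm}).$$

Choose the parameters in the stated order so that the first two terms total at most $\delta'/2$. Then $P(G,\ \Gamma\text{ not calm})\ge\delta'/4$ for every group. So there are at most $(4/\delta')E[1_G\operatorname{osc}_\eta(g,R,u)]$ groups, and (33) follows. ∎

Integrate (33) over $u\in R$. On $G$ we have $|\Lambda_n/\nu|\le C$, so Lemma 38 of the Appendix applies path by path. This proves (9) for the bad interior cubes.

If $R$ has side $r$, the noninterior cubes of side $r'$ inside $R$ have total volume at most $Cr'r^{d-1}$. Summing over dyadic $r'\le r$ gives $C|R|$. Hence the whole bad family is $L$-Carleson for an integer $L$ of the required form.

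Taking $R=I$ gives the first part of (12). For $j\ge1$, the set $\{b\ge j\}$ is a disjoint union of bad cubes, each contained in exactly $j$ bad cubes. By (9) and Markov's inequality, at most half of each lies in $\{b\ge j+2L\}$. Iteration gives the second part. ∎

### 5.2 Proof of Theorem 13.

For each $j$, choose disjoint sets $D_{j,Q}\subset Q$, $Q\in\mathcal B_j$, with $|D_{j,Q}|=|Q|/L$. This can be done from the smallest cubes upward, because by (9) the proper subcubes of $Q$ use volume at most $(L-1)|Q|/L$. This is the passage from Carleson to sparse families in Lerner and Nazarov (2019).

Let $U_i,V_i,Y_i$, $i\ge1$, be independent, with $U_i$ uniform on $I$, $V_i$ uniform on $[0,1]$, and $Y_i$ standard normal. Use the filtration that they generate. Put $X_i=U_i$ if $V_i\le p_i(U_i)$, and $X_i=U_i+(3d,0,\dots,0)$ otherwise.

Set $p_1=p_2=1/2$. Stage $j\ge2$ consists of the times $2^{j-1}<i\le2^j$. In its first half, the *pilot*, set $p_i=1/2$. For $c=(j,Q)$, let $\mathcal I_c$ be the set of pilot times of stage $j$ with $X_i\in D_c$. Let $\varsigma_c$ be the sign of $\sum_{i\in\mathcal I_c}Y_i$, with $\varsigma_c=0$ if $\mathcal I_c$ is empty. In the second half of the stage, set
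$$p_i=\tfrac12+\tfrac14\sum_{Q\in\mathcal B_j}\varsigma_{j,Q}\,1_{D_{j,Q}}.$$

Take $n=N=\nu=2^j$, $C_0=4$ and $q=3$, and put $S=\sum w_iY_i/(\|K\|k^{1/2})$. Part (i) of the next lemma uses the monotonicity that makes adaptively sampled means negatively biased (Nie et al., 2018).

**LEMMA 34.** *Let $K$ be tapered, $x\in I$ and $k\ge1$.*

*(i) $ES\le0$.*

*(ii) If $(x,k)$ is attached to a cube of $\mathcal B_j$ and $k$ exceeds a constant depending on $L$ and $d$, then $ES\le-c_L$, where $c_L>0$ depends only on $L,d,K$.*

*(iii) If $W\subset I$, then $ES^2\le C$, and $T_n(x,k)-S\to0$ in probability as $k\to\infty$, uniformly in $j$, $x$ and the families.*

PROOF. Let $\mathcal U$ be generated by all the $U_i$ and $V_i$. The sets $\mathcal I_c$ are disjoint and $\mathcal U$-measurable. Given $\mathcal U$, the signs of the nonempty ones are independent and symmetric.

The covariates are functions of $\mathcal U$ and the signs. Given $\mathcal U$ and the signs, every $Y_i$ has second moment $1$. Its mean is $\varsigma_c(2/(\pi\,\#\mathcal I_c))^{1/2}$ if $i\in\mathcal I_c$, and $0$ if $i$ lies in no $\mathcal I_c$.

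For $i\in\mathcal I_c$, let $w_i^\pm$ be the weight obtained by setting $\varsigma_c=\pm1$ and leaving the other signs unchanged. Then
$$E\sum w_iY_i=-E\sum_c(2\pi\,\#\mathcal I_c)^{-1/2}\sum_{i\in\mathcal I_c}(w_i^--w_i^+),\tag{35}$$
where the outer sum is over the nonempty $\mathcal I_c$ of stages up to $j$. Changing $\varsigma_c$ from $-1$ to $1$ only moves observations from far away into $I$. This cannot decrease $|\rho(X_i)|$, so $w_i^+\le w_i^-$. This proves (i).

For (ii), let $(x,k)$ be attached to $Q\in\mathcal B_j$, and take $c=(j,Q)$. Choose $D',D''\subset D_c$, each of volume $|D_c|/4$, such that $\xi$ has one sign on their union and $|\xi|$ is smaller on $D'$ than on $D''$. Put $\lambda=n|Q|/(64L)$, which is comparable to $k/L$. For large $k$, Chebyshev's inequality shows that the following hold together with probability at least $1/2$:

* At least $\lambda$ pilot observations of stage $j$ fall in $D''$.
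* At least $\lambda$ times in the second half of stage $j$ have $U_i\in D'$ and $1/4<V_i\le3/4$.
* At most $k$ times $i\le n$ have $|U_i-x|\le\operatorname{diam}Q$ and $V_i\le3/4$.

Indeed, the first two counts are binomial with mean $2\lambda$, and the third is binomial with mean at most $3k/4$.

On this event $\#\mathcal I_c\le k$. For each pilot observation of stage $j$ in $D''$, changing the sign raises $|\rho(X_i)|$ by at least $\lambda/k$ and leaves it at most $1$. Since $K$ is tapered, $w_i^--w_i^+$ is bounded below by a positive constant depending on $L,d,K$. Keeping only these terms in (35) proves (ii).

For (iii), let $H$ be the event that $W$ is full. In each of the one or two shells concerned, the times with $V_i\le1/4$ supply a binomial number of observations with mean $2k$. Thus $P(H^c)\le C/k$.

On $H$ we have $\sum w_iY_i=M_n(wy)$, so Lemma 37 gives $E(S^21_H)\le C$. At most $2k+1$ weights are nonzero, so the second moment of $S$ given $\mathcal U$ and the signs is at most $Ck$. Hence $E(S^21_{H^c})\le C$ as well.

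On $H$ we also have $\bar m=0$ and $\sum w_i(Y_i^2-1)=M_n(w(y^2-1))$. The latter is $o_p(k)$ by Lemma 37. With (20), this gives $\hat\sigma\to1$ and $T_n-S\to0$ in probability, uniformly. ∎

The condition on the ball in Theorem 13 ensures that $W\subset I$. If no pair $(\delta,k_0)$ worked, there would be a sequence of instances with $k\to\infty$ and $\Delta_n(x,k)\to0$. By (iii), $S$ would converge in law to $\mathcal N(0,1)$ and be uniformly integrable. Then $ES\to0$, contrary to (ii). ∎

### 5.3 Proof of Theorem 15.

Fix $\delta>0$. Apply Theorem 10 with $N=\nu=2^j$, and denote its counting function by $b_j$. The range of $k$ in (8) has logarithmic length $d\log2$. Hence, for large $j$ and $2^j\le n<2^{j+1}$,
$$\Delta_n^*(x)\le E\,\Delta_n(x,k_n)\le\delta+P(G(2^j,2^j)^c)+d\,b_j(x)/\ell_n.\tag{36}$$

(a) The first assertion follows by integrating (36) and using (12).

At a point $x$ as in the second assertion, choose a small interior cube $R\ni x$ such that, for all $j$ and all $n\le2^{j+1}$, the values of $\Lambda_n/2^j$ on $R^*$ differ by at most $\eta\gamma^{-d}$. Then $\operatorname{osc}_\eta(\Lambda_n/2^j,R,x)=1$. By Lemma 32, $b_j(x)$ is bounded in $j$, and (36) applies again.

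(b) Take $r=\lceil2\log_2j\rceil$ in (12). By the Borel–Cantelli lemma, $b_j(x)=O(\log j)$ for almost every $x$. At such points (36) gives $\limsup\Delta_n^*(x)\le\delta$. Let $\delta\to0$ along a sequence.

(c) Use the process of Section 5.2, and let $S_j$ be $S$ with $n=2^j$ and $k=k_n$. At an interior point, (14) ensures that $W\subset I$ for large $j$. By Lemma 34(iii), convergence fails at every interior point at which $\liminf ES_j<0$.

If $\ell_n$ is bounded, let $\mathcal B_j$ consist of all cubes whose range (8) meets $[\underline k_n,\overline k_n]$. These fill a bounded number of generations, so they are $L$-Carleson for a fixed $L$. Lemma 34(ii) gives $ES_j\le-c_L$ at every point for all large $j$.

It remains to treat $\ell_n\uparrow\infty$ with $\liminf\ell_n/\log\log n<\infty$. By monotonicity, for some constant $A$ the set $\mathcal J=\{j:\ell_{2^j}\le A\log j\}$ contains all integers of $[j/2,j]$ for infinitely many $j$. Thus $\sum_{j\in\mathcal J}1/j=\infty$.

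For large $j\in\mathcal J$, put $r_j=\lfloor c\,\ell_{2^j}\rfloor$. Choose the constant $c>0$ so small that $2^{-dr_j}\ge1/j$, and that some $r_j+1$ consecutive generations have their ranges (8) inside $[\underline k_n,\overline k_n]$.

In each cube of the first of these generations, select uniformly at random one descendant in the last. Make these selections independently for different $j$. Let $\mathcal B_j$ consist of the selected cubes and their ancestors within these generations. This family is $2$-Carleson. For all other $j$, let $\mathcal B_j$ be empty.

A given $x$ lies in a selected cube of stage $j$ with probability $2^{-dr_j}\ge1/j$. By the second Borel–Cantelli lemma and Fubini's theorem, we can fix the selections so that almost every $x$ lies in infinitely many selected cubes. At such a stage, $(x,k_n)$ is attached to a cube of $\mathcal B_j$ with probability at least $(r_j+1)d\log2/\ell_n\ge cd\log2$. Parts (i) and (ii) of Lemma 34 now give $\liminf ES_j<0$. ∎

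### 5.4 Proof of Corollary 16.

Fix an interior $x$ and take $N=\nu=n$. The following statements are uniform in $k\in[\underline k_n,\overline k_n]$.

On $G$, each shell in the definition of fullness has $\int\Lambda_n^{(0)}\ge2k$. By Lemma 37, $W$ is full with probability tending to one. Thus (20) applies, and
$$k^{-1}\sum w_i(1,Y_i,Y_i^2)=k^{-1}\int w\Lambda_n+o_p(1).$$
Up to $o_p(1)$, therefore, $\hat\sigma^2$ is the variance of a mixture of laws with means $m(z)$ and variances $\sigma_n^2(z)$, $z\in W$. It is at least $1/C_0-o_p(1)$. Under the additional assumption it tends in probability to $\sigma^2(x)$.

Since $\bar m$ is an average of $m$ over $W$, we have $\bar m-m(x)=O_p((k/n)^{\alpha/d})=o_p(k^{-1/2})$. The pointwise assertions follow from Theorem 15, (20) and Slutsky's lemma. The integrated assertion follows by bounded convergence. ∎

## 6. APPENDIX

We use two inequalities for martingale differences $d_i$ (Hall and Heyde, 1980, Theorems 2.10 and 2.12). For $q\ge2$,
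$$E\Big|\sum d_i\Big|^q\le C_q\Big\{E\Big(\sum E(d_i^2\mid\text{past})\Big)^{q/2}+\sum E|d_i|^q\Big\}.$$
For $1<p\le2$, $E|\sum d_i|^p\le C_p\sum E|d_i|^p$.

**LEMMA 37.** *Assume (4), $W\subset I$ and $k\ge1$. Let $B$ range over the shells in $W$. For $r=0,1$ and $1/k\le\eta\le4C_0$,*
$$\Big\|\sup_{\nu|B|\le\eta k}|M_n(1_By^r)|\Big\|_q\le C\eta^\beta k^{1/2},\qquad E\sup_B|M_n(1_By^2)|\le Ck^{1-\beta}.$$

The choice $\eta=4C_0$ includes every shell in $W$.

PROOF. The odd terms of (21), and separately the even terms, give martingale differences. For a fixed shell $B$ and $g(y)\in\{1,y^+,y^-\}$, the two inequalities yield
$$E|M_n(1_Bg)|^q\le C\{(\nu|B|)^{q/2}+\nu|B|\},\qquad E|M_n(1_By^2)|^{q/2}\le C\nu|B|.$$

Bisect $W$ repeatedly into shells of equal volume, down to level $l^*=\lfloor\log_2k\rfloor$. Let $D_l$ be the maximum of $|M_n(1_Bg)|$ over the $2^l$ shells of level $l$. Then
$$\|D_l\|_q\le C2^{l/q}(k2^{-l})^{1/2}=Ck^{1/2}2^{-l\beta}.$$

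A shell with $\nu|B|\le\eta k$ is a disjoint union of at most two shells from each level $l\le l^*$ with $2^{-l}\le\eta$, and at most two remainders. Each remainder lies in a shell of level $l^*$. Since $g\ge0$, it contributes at most $D_{l^*}+C$. This has norm at most $Ck^{1/q}\le C\eta^\beta k^{1/2}$. Summing over the levels proves the first bound.

For the second, cut $W$ into $\lceil k^\beta\rceil$ shells $B_l$ of equal volume. Since $y^2\ge0$, the supremum is at most $\sum_l|M_n(1_{B_l}y^2)|+Ck^{1-\beta}$. The sum has expectation at most $Ck^{\beta+2/q}=Ck^{1-\beta}$. ∎

**LEMMA 38.** *If $|g|\le C_1$, then for every dyadic cube $R$,*
$$\int_R\operatorname{osc}_\eta(g,R,u)\,du\le C(\eta,C_1,d,\gamma)\,|R|.$$

PROOF. If $u$ is uniform on $R$, the averages along its chain form a bounded martingale, and the successive anchors are stopping times. The increments between these times are orthogonal. Hence the expected number of anchors is at most $1+C_1^2/\eta^2$.

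It remains to bound the total volume of the rough cubes $Q\subset R$. Since $Q^*\subset R^*$, we may replace $g$ by $g1_{R^*}$.

For $l\in\mathbb Z$, let $g_l$ be the average of $g$ on the dyadic grid of side $2^{-l}$ in $\mathbb R^d$, and put $d_l=g_l-g_{l-1}$. Then $g_j=\sum_{l\le j}d_l$ in $L^2$, and $\sum\|d_l\|_2^2=\|g\|_2^2$. The function $d_l$ is constant on cubes of side $2^{-l}$. So for a coordinate vector $e$ and $l\le j$,
$$\|d_l(\cdot+2^{-j}e)-d_l\|_2\le2\cdot2^{(l-j)/2}\|d_l\|_2.$$
Sum over $l\le j$, square, and sum over $j$ and $e$. Young's convolution inequality gives
$$\sum_{D\sim D'}|D|\,|g_D-g_{D'}|^2\le C\|g\|_2^2\le C\gamma^dC_1^2|R|,\tag{39}$$
where the sum is over pairs of dyadic cubes of equal size that share a face.

Cut $Q^*$ into dyadic cubes $l_0$ generations smaller than $Q$. Choose $l_0=l_0(\eta,C_1,d,\gamma)$ so large that the small cubes meeting the boundary of any ball in $Q^*$ have total volume at most $\eta|Q|/(4C_1)$.

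If $Q$ is rough, some small cube $D$ then has $|g_D-g_Q|\ge\eta/(2\gamma^d)$. Now $g_Q$ is itself a mean of averages over small cubes. So two small cubes in $Q^*$ have averages that differ by at least this amount. Join them by a path of adjacent small cubes in $Q^*$. Some adjacent pair on the path has averages that differ by at least a positive constant $c(\eta,C_1,d,\gamma)$.

This pair contributes at least $c^22^{-dl_0}|Q|$ to (39), and each pair is used by at most $\gamma^d$ cubes $Q$. The rough cubes in $R$ therefore have total volume at most a constant times $|R|$. ∎

## REFERENCES

Bhattacharjee, R., So, G. and Dasgupta, S. (2025). Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. *Advances in Neural Information Processing Systems* 38.

Brosamler, G.A. (1988). An almost everywhere central limit theorem. *Mathematical Proceedings of the Cambridge Philosophical Society* 104, 561–574.

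David, G. and Semmes, S. (1993). *Analysis of and on Uniformly Rectifiable Sets.* American Mathematical Society, Providence.

Delattre, S. and Gaïffas, S. (2011). Nonparametric regression with martingale increment errors. *Stochastic Processes and their Applications* 121, 2899–2924.

Duffy, J.A. (2015). Asymptotic theory for kernel estimators under moderate deviations from a unit root, with an application to the asymptotic size of nonparametric tests. arXiv:1509.05017.

Hadad, V., Hirshberg, D.A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences* 118.

Hall, P. and Heyde, C.C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

Harel, M. and Puri, M.L. (1995). Asymptotic normality of nearest neighbor regression function estimates based on nonstationary dependent observations. *American Journal of Mathematical and Management Sciences* 15.

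Karlsen, H.A. and Tjøstheim, D. (2001). Nonparametric estimation in null recurrent time series. *Annals of Statistics* 29, 372–416.

Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10, 154–166.

Lépingle, D. (1976). La variation d'ordre $p$ des semi-martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 36, 295–316.

Lerner, A.K. and Nazarov, F. (2019). Intuitive dyadic calculus: the basics. *Expositiones Mathematicae* 37, 225–265.

Nie, X., Tian, X., Taylor, J. and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. *Proceedings of AISTATS 2018.*

Rényi, A. (1958). On mixing sequences of sets. *Acta Mathematica Academiae Scientiarum Hungaricae* 9, 215–228.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proceedings of AISTATS 2016.*

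Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

Stone, C.J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5, 595–645.

Stute, W. (1984). Asymptotic normality of nearest neighbor regression function estimates. *Annals of Statistics* 12, 917–926.

Wu, W.B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes. *Annals of Statistics* 30, 1441–1459.

Yang, S.S. (1981). Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *Journal of the American Statistical Association* 76, 658–662.

Yoshihara, K. (1988). Asymptotic normality of nearest neighbor regression function estimates based on some dependent observations. *Yokohama Mathematical Journal* 36, 55–68.

Zhang, K.W., Janson, L. and Murphy, S.A. (2020). Inference for batched bandits. *Advances in Neural Information Processing Systems* 33.
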